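# Kernel Regression with Nonclassical Measurement Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Regression with nonclassical measurement error concerns an input $U$ that is never observed. The analyst sees an outcome $Y$, a measurement $X$, and an instrument $Z$, whose errors have unknown distributions that may depend on $U$. Hu and Schennach showed that the regression function and the density of $U$ are identified. To our knowledge, it has remained open how fast they can be learned. We propose chained kernel instrumental variable regression, which learns polynomials of the latent variable by solving a sequence of instrumental variable equations in a single ridge regression. Suppose that $X$ and $Z$ have degrees of ill-posedness $\alpha$ and $\beta$. A monotone regression function with $r\ge\alpha+2$ derivatives is learned at the uniform rate $n^{-r/(2(r+\beta+1))}$. A latent density with $s\le r-1$ derivatives is learned at the rate $n^{-s/(2(s+\alpha+\beta+2))}$. For a Sobolev kernel and $\alpha,\beta\ge3$, we prove that both rates are minimax optimal.

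## 1 Introduction

Errors-in-variables regression aims to recover the relationship $g(u)=\mathbb E[Y|U=u]$ when only a noisy report $X$ of the input $U$ is available. The error is called classical if $X-U$ is independent of $U$. It is called nonclassical if its scale or shape varies with $U$.

Economic data often contain errors of the second kind. Errors in reported earnings depend on true earnings [1]. Test scores are nonlinear, noisy indicators of a child's skills [2]. Hu and Schennach [3] provided the standard framework for such problems: three variables that are independent given $U$, two of them sufficiently informative, identify the entire model. This theorem underlies empirical work on skill formation [2] and on earnings dynamics [4].

The identification argument inverts a compact operator and then diagonalizes an operator that is not self-adjoint and has continuous spectrum. There is no eigenvalue gap on which to base a perturbation bound. In practice the model is estimated by maximizing a nonconvex sieve likelihood.

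Our starting point is kernel instrumental variable regression (KIV), due to Singh, Sahani, and Gretton [5]. KIV solves an integral equation with an unknown operator in two stages: it embeds conditional distributions in a reproducing kernel Hilbert space (RKHS), and it runs ridge regression on the embeddings. We observe that *multiplying by a latent variable* is an equation of this type. Chaining such equations along the Chebyshev recurrence gives observable stand-ins for all polynomials of the latent variable, and nothing has to be diagonalized (Sections 3 and 4).

Our main contribution is to determine the rates at which $g$ and the density of $U$ can be learned (Section 5). The two answers differ in kind. The rate for a smooth $g$ depends only on the quality of the instrument. The rate for the density depends on the *sum* of the two degrees of ill-posedness.

## 2 Related work

Rates are well studied when the error is additive and independent. If its distribution is known, deconvolution is minimax optimal [6]. If it is unknown, repeated measurements can be used [7, 8]; a recursion for latent moments in that setting appears in [9]. Zhu et al. [10] combine repeated measurements with KIV. Hu and Sasaki [11] allow a measurement to be a polynomial in $U$ plus an error. All of these methods use the additive structure, which our model lacks. Evdokimov and Zeleneev [12] allow nonclassical errors, using an approximation in which the error variance is small.

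A second literature takes $U$ to be discrete [13, 14, 15]. The operators then have finite rank, and the guarantees depend on their smallest nonzero singular values. For continuous $U$, the sieve likelihood theory of [3] gives consistency, together with asymptotic normality for finite-dimensional parameters under high-level conditions. We know of no earlier rate in a strong norm for $g$ or the latent density in that model, and no matching lower bound.

We borrow several ideas. Functions with a prescribed conditional expectation given a latent variable are the bridge functions of proximal causal inference [16], for which kernel estimators exist [17]. The use of a second, dual equation to control a linear functional appears in [18]. Hefny et al. [19] learn the update operator of a latent dynamical system by two-stage regression. Golowich et al. [20], working with query access to language models, control error growth along a sequence by solving for all of its coefficients in one convex program. Recovering a spectral density from Chebyshev moments is the kernel polynomial method [21]. Our second lower bound uses the classical rank-one perturbation of a continuous spectrum [22, 23].

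## 3 Problem setting and definitions

**Measurement error:** We observe $n$ independent copies $(x_i,y_i,z_i)$ of $(X,Y,Z)$. The variables $U,X,Y$ are real, and $Z$ takes values in any measurable space.

**Hypothesis 1.** Assume

1. $X$, $Y$, and $Z$ are mutually independent given $U$.
2. $\mathbb E[X|U]=U$.
3. $g(u)=\mathbb E[Y|U=u]$ is strictly increasing. Its range on the support of $U$ is a compact interval $\mathcal V$ with $[-3\tau,3\tau]\subset\mathcal V\subset[-1,1]$, for a given $\tau>0$.

The condition on $\mathcal V$ fixes the location and scale of $Y$; the endpoints of $\mathcal V$ need not be known. Appendix A.1 compares our assumptions with those of [3].

It is convenient to index the latent variable by $V=g(U)$. Write $\gamma=g^{-1}$, so that
$$\mathbb E[Y|V]=V,\qquad \mathbb E[X|V]=\gamma(V).$$
If $V$ has density $p$, then $U$ has density $f_U(u)=p(g(u))/\gamma'(g(u))$. We estimate $g$ and $f_U$ on the interior interval $I_g=\{u:|g(u)|\le\tau\}$. For a function $F$ on $\mathcal V$, let $\|F\|_k=\max_{j\le k}\sup_{\mathcal V}|F^{(j)}|$.

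**RKHS model:** Let $\mathcal H_X$ and $\mathcal H_Z$ be separable RKHSs with measurable feature maps $\psi$ and $\phi$. We call $q\in\mathcal H_Z$ a *bridge* for $F$ if $\mathbb E[q(Z)|V]=F(V)$. Bridges in $\mathcal H_X$ are defined likewise.

Define the Chebyshev polynomials
$$P_{-1}=0,\qquad P_0=1,\qquad P_l(v)=vP_{l-1}(v)-P_{l-2}(v).$$
Suppose $q_l$ is a bridge for $P_l$, with $q_{-1}=0$ and $q_0=1$. Given $(V,X)$, the mean of $Yq_{l-1}(Z)$ is $VP_{l-1}(V)$. Therefore
$$\mathbb E\big[q_l(Z)-Yq_{l-1}(Z)+q_{l-2}(Z)\,\big|\,X\big]=0,\qquad l\ge1. \tag{1}$$
Each equation in (1) involves only observed variables. It is an instrumental variable regression in which $Z$ is the input and $X$ serves as the instrument.

## 4 Learning problem and algorithm

### 4.1 Stage 1

As in [5], we learn a conditional mean embedding by ridge regression. We regress the features $(\phi(Z),Y\phi(Z))$ on $\psi(X)$. With regularization parameter one, the resulting operator $\hat E:\mathcal H_Z\oplus\mathcal H_Z\to\mathcal H_X$ is
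$$\hat E=(\hat T+1)^{-1}\hat A,\qquad \hat T=\frac1n\sum_{i}\psi(x_i)\otimes\psi(x_i),\qquad \hat A(q,q')=\frac1n\sum_i\psi(x_i)\{q(z_i)+y_iq'(z_i)\}.$$
The parameter need not vanish. The equations in (1) are homogeneous, and shrinkage does not change their solutions.

### 4.2 Stage 2

For a sequence $q=(q_0,\dots,q_L)$ with $q_0=1$ and $q_{-1}=0$, put $w_l(q)=(q_l+q_{l-2},-q_{l-1})$. Define
$$\hat q=\operatorname*{argmin}_{q_1,\dots,q_L\in\mathcal H_Z}\ \sum_{l=1}^L\|\hat Ew_l(q)\|^2_{\mathcal H_X}+\frac1n\sum_{l=0}^L\|q_l\|^2_{\mathcal H_Z}. \tag{2}$$

We solve the $L$ equations jointly. If they were solved one after another, each would contain estimated terms and might have no solution of small norm. In (2), the true sequence of bridges is always a competitor.

For a polynomial $Q=\sum_{l\le L}c_l(Q)P_l$ and $W\in\{1,X\}$, we estimate the latent moment $\mathbb E[WQ(V)]$ by
$$\hat m_W(Q)=\frac1n\sum_{i=1}^nW_i\sum_{l=0}^Lc_l(Q)\hat q_l(z_i).$$

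### 4.3 Algorithm

Latent moments suffice for local polynomial regression on $V$, provided that the weights are polynomials too. For an odd integer $J$, the function $S(y)=\sin(J\arcsin y)/(Jy)$ is a polynomial of degree $J-1$. Given an order $r$ and a point $|v_0|\le2\tau$, set
$$Q_i(v)=J\,\{J(v-v_0)\}^i\,S\Big(\frac{v-v_0}{4}\Big)^{2r+2},\qquad 0\le i\le2r-2.$$

**Algorithm 1.** Let $L=(2r+2)J$ and solve (2). For indices $0\le i,k\le r-1$, form
$$\hat M_{ik}=\hat m_1(Q_{i+k}),\qquad M^0_{ik}=\int_{-1}^1Q_{i+k}(v)\,dv,$$
$$\hat\theta=\hat M^{-1}\big(\hat m_X(Q_i)\big)_i,\qquad \hat\vartheta=(M^0)^{-1}\big(\hat m_1(Q_i)\big)_i.$$
Set $\hat\gamma(v_0)=\hat\theta_0$, $\hat\gamma_1(v_0)=J\hat\theta_1$, and $\hat p(v_0)=\hat\vartheta_0$. Return
$$\hat g(u)\in\operatorname*{argmin}_{|v|\le2\tau}|\hat\gamma(v)-u|,\qquad \hat f_U(u)=\frac{\hat p(\hat g(u))}{\hat\gamma_1(\hat g(u))}.$$

Any quantity that is undefined is set to zero. We use one value $J_1$ for $(\hat\gamma,\hat\gamma_1)$ and another value $J_2$ for $\hat p$. Problem (2) is a block banded linear system, which can be solved in $O(Ln^3)$ operations (Appendix A.2).

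## 5 Consistency

Throughout, $\alpha,\beta,r,s$ are positive integers and $R\ge1$. The symbol $\lesssim$ hides constants that depend only on these quantities and $\tau$.

### 5.1 Latent moments

**Assumptions:** We require bounded features, second moments, and a quantitative form of completeness.

**Hypothesis 2.** $\|\psi(x)\|\le1$ and $\|\phi(z)\|\le1$ for all $x,z$. The constant function $1$ lies in $\mathcal H_Z$ with norm at most $R$. Moreover $\mathbb EX^2\le R$ and $\mathbb EY^2\le R$.

**Hypothesis 3.** Suppose that

1. Every $F\in C^\alpha(\mathcal V)$ has a bridge in $\mathcal H_X$ of norm at most $R\|F\|_\alpha$.
2. Every $F\in C^\beta(\mathcal V)$ has a bridge in $\mathcal H_Z$ of norm at most $R\|F\|_\beta$.

Larger $\alpha$ means a noisier measurement, and larger $\beta$ means a weaker instrument. Section 6 gives examples.

**Estimation and convergence:** For a polynomial $Q$, write
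$$\|Q\|_*=\int_{-2}^2|Q(v)|\,dv,\qquad D_lQ=\sum_{j\ge l}c_j(Q)P_{j-l}.$$
The polynomial $D_lQ$ describes how an error in the $l$-th equation affects the moment of $Q$.

**Theorem 1.** *Assume Hypotheses 1–3 and $\gamma\in C^\alpha(\mathcal V)$. There is a random variable $\Lambda\ge0$ with $\mathbb E\Lambda\lesssim L^{\beta+1}/\sqrt n$ such that, for all polynomials $Q,\tilde Q$ of degree at most $L$,*
$$\Big|\hat m_X(Q)-\hat m_1(\tilde Q)-\mathbb E[(\gamma Q-\tilde Q)(V)]\Big|\le\Lambda\Big(\|Q\|_*+\|\tilde Q\|_*+\max_{1\le l\le L}\|\gamma D_lQ-D_l\tilde Q\|_\alpha\Big).$$
*In particular, $|\hat m_1(Q)-\mathbb EQ(V)|\lesssim L^{\alpha+1}\Lambda\|Q\|_*$.*

Thus the error grows only polynomially along a chain of $L$ ill-posed equations. The proof is in Appendix A.4.

### 5.2 Regression function and density

**Assumptions:** We add smoothness conditions on the latent structure.

**Hypothesis 4.** Let $r\ge\alpha+2$. Suppose that $\|\gamma\|_r\le R$ and $\gamma'\ge1/R$. Suppose that $V$ has a density with $p\le R$ on $\mathcal V$ and $p\ge1/R$ on $[-3\tau,3\tau]$.

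Let $\mathcal P(\alpha,\beta,r)$ be the set of models satisfying Hypotheses 1–4. For $1\le s\le r-1$, let $\mathcal P(\alpha,\beta,r,s)$ be the subset in which also $\|p\|_s\le R$.

**Estimation and convergence:** Our main results are the following two theorems, proved in Appendices A.6 and A.8.

**Theorem 2.** *Choose odd integers $J_1\asymp n^{\frac1{2(r+\beta+1)}}$ and $J_2\asymp n^{\frac1{2(s+\alpha+\beta+2)}}$.*

1. *Uniformly over $\mathcal P(\alpha,\beta,r)$, $\ \sup_{I_g}|\hat g-g|=O_p\big(n^{-\frac{r}{2(r+\beta+1)}}\big)$.*
2. *Uniformly over $\mathcal P(\alpha,\beta,r,s)$, $\ \sup_{I_g}|\hat f_U-f_U|=O_p\big(n^{-\frac{s}{2(s+\alpha+\beta+2)}}\big)$.*

**Theorem 3.** *Let $X$ and $Z$ take values in $[-1,1]$, and let both kernels equal $(1+e^{-|x-x'|})/2$. Let $\alpha,\beta\ge3$, and let $R$ be sufficiently large. There is $c_0>0$ such that, for all large $n$ and all estimators $\tilde g$ and $\tilde f$,*
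$$\sup_{\mathcal P(\alpha,\beta,r)}\mathbb P\Big(\sup_{I_g}|\tilde g-g|\ge c_0n^{-\frac{r}{2(r+\beta+1)}}\Big)\ge\frac14,$$
$$\sup_{\mathcal P(\alpha,\beta,r,s)}\mathbb P\Big(\sup_{I_g}|\tilde f-f_U|\ge c_0n^{-\frac{s}{2(s+\alpha+\beta+2)}}\Big)\ge\frac14.$$
*The first bound holds even if the joint law of $(V,Y,Z)$ is known. The second holds even if $g$ is known.*

The rate for $g$ does not involve $\alpha$ and requires no smoothness of the latent density. By Theorem 3, knowing how the instrument relates to $V$ would not improve it.

The density behaves differently. If $g$ and the law of $Z$ given $V$ were known, we could insert the true bridges in Algorithm 1, and the same proof would give the rate $n^{-s/(2(s+\beta+1))}$. Theorem 3 shows that not knowing the error distributions costs a power of $n$.

## 6 Examples

We verify Hypothesis 3 in two nonclassical designs, using the kernel $(1+e^{-|x-x'|})/2$. Its RKHS consists of the constants and the Sobolev space $H^1$. In each design, $\bar F$ is a compactly supported extension of $F\circ g$ with comparable smoothness, and $g$ is as in Hypothesis 4.

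**Heteroskedastic errors:** Start the diffusion $d\xi_t=\sigma(\xi_t)dB_t$ at $U$, where $\sigma$ is unknown, bounded, and Lipschitz. Let $X$ be its position at an independent unit exponential time. Then $\mathbb E[X|U]=U$. Constant $\sigma$ gives Laplace errors, while general $\sigma$ makes their scale and skewness depend on $U$. By Dynkin's formula, $\bar F-\frac12\sigma^2\bar F''$ is a bridge for $F$, so $\alpha=3$. For $Z$ we may add an unknown bounded Lipschitz drift, and $\beta=3$.

**Occasional misreporting:** On a compact interval, let $X=U$ with probability $\pi(U)\ge\pi_0>1/2$. Otherwise draw $X$ from an unknown Markov kernel $N(\cdot|U)$ with mean $U$. Suppose that $\pi$ is Lipschitz and that $N$ is Lipschitz in total variation. A Neumann series gives a bounded solution of $\pi h+(1-\pi)Nh=\bar F$. The identity $h=\{\bar F-(1-\pi)Nh\}/\pi$ shows that $h$ is Lipschitz, so $\alpha=1$.

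Algorithm 1 uses none of this structure. Its optimality is over the whole class in Theorem 3, and smaller submodels may admit faster rates.

## 7 Conclusion

A chain of kernel instrumental variable regressions estimates the Hu–Schennach model by linear algebra. It attains the minimax rates for both the regression function and the latent density. Our analysis covers a scalar latent variable and polynomial ill-posedness. We have not treated regression functions with $r\le\alpha+1$, supersmooth errors, or the adaptive choice of $J$. The lower bounds are proved for $\alpha,\beta\ge3$.

## A Appendix

### A.1 Comparison of assumptions

Hypothesis 1.1 is the conditional independence of [3]. Hypothesis 1.2 is their location normalization, taken to be the mean. They also require that distinct values of $U$ give distinct conditional laws of $Y$. Suppose $g$ is continuous and $Y$ is either binary or has additive independent noise. Then their requirement is exactly strict monotonicity of $g$. In other cases Hypothesis 1.3 is stronger.

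Hypothesis 3 quantifies their injectivity conditions. Indeed, suppose $\mathbb E[G(V)|Z]=0$ for an integrable $G$. If $q$ is a bridge for a smooth $F$, then $\mathbb E[G(V)F(V)]=\mathbb E[G(V)q(Z)]=0$. Hence $G(V)=0$ almost surely. The same holds for $X$.

### A.2 Algorithm: Derivation

The objective (2) is strongly convex. Its first term depends on $q_l$ only through the values $q_l(z_i)$. Hence $\hat q_l=\sum_ia_{li}\phi(z_i)$ for $l\ge1$.

Let $K_X$ and $K_Z$ be the Gram matrices. Put $\mathbf q_{-1}=0$, $\mathbf q_0=\mathbf 1$, $\mathbf q_l=K_Za_l$, and $\rho_l=\mathbf q_l-\operatorname{diag}(y)\mathbf q_{l-1}+\mathbf q_{l-2}$. Up to a constant, the objective is
$$\sum_{l=1}^L\rho_l^\top(K_X+nI)^{-1}K_X(K_X+nI)^{-1}\rho_l+\frac1n\sum_{l=1}^La_l^\top K_Za_l .$$
Its normal equations are block pentadiagonal, with blocks of size $n$.

### A.3 Latent moments: Lemmas

We use the formula $P_l(2\cos\theta)=\sin((l+1)\theta)/\sin\theta$. It shows that the $P_l$ are orthonormal for $d\nu=\frac1{2\pi}\sqrt{4-v^2}\,dv$ on $[-2,2]$, and that $|P_l|\,d\nu\le dv/\pi$. For $v\in[-1,1]$ we have $\theta\in[\pi/3,2\pi/3]$. Consequently
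$$|c_l(Q)|\le\|Q\|_*,\qquad \|P_l\|_k\le C_k(l+1)^k. \tag{3}$$
Write $Q[v,v']=\{Q(v)-Q(v')\}/(v-v')$ for the divided difference.

**Proposition 1.** *Fix $v$. Let $a_{-1}=0$, $a_0=1$, and $e_l=a_l-va_{l-1}+a_{l-2}$. Then for every polynomial $Q$,*
$$\sum_jc_j(Q)a_j-Q(v)=\sum_{l\ge1}D_lQ(v)\,e_l. \tag{4}$$
*Moreover, for $l\ge1$,*
$$D_lQ(v)=\int Q[v,v']P_{l-1}(v')\,d\nu(v'). \tag{5}$$

*Proof.* The sequences $a_j-P_j(v)$ and $\sum_{l=1}^jP_{j-l}(v)e_l$ both vanish at $j=-1,0$. Both satisfy $d_j-vd_{j-1}+d_{j-2}=e_j$. They are therefore equal, and (4) follows by linearity.

Now take $a_j=P_j(v')$, so that $e_l=(v'-v)P_{l-1}(v')$. Then (4) reads $Q[v,v']=\sum_lD_lQ(v)P_{l-1}(v')$. Orthonormality gives (5). ∎

Define the population operator $A(q,q')=\mathbb E[\psi(X)\{q(Z)+Yq'(Z)\}]$. For a sequence $q$, let $a_l(v)=\mathbb E[q_l(Z)|V=v]$, and let $e_l(v)$ be as in Proposition 1. Hypothesis 1 gives, for all $h\in\mathcal H_X$,
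$$\langle h,Aw_l(q)\rangle=\mathbb E\big[\mathbb E[h(X)|V]\,e_l(V)\big]. \tag{6}$$
When $q=\hat q$, such expectations refer to a fresh observation, with the sample held fixed.

**Proposition 2.** *Assume Hypotheses 1–3. Let $\Theta=(1+5n\|\hat A-A\|^2)^{1/2}$. Then $\mathbb E\Theta^2\lesssim1$, and*
$$\sum_{l=0}^L\|\hat q_l\|\lesssim L^{\beta+1}\Theta,\qquad \sum_{l=1}^L\|Aw_l(\hat q)\|\lesssim\frac{L^{\beta+1}\Theta^2}{\sqrt n}.$$

*Proof.* Put $\Delta=\|\hat A-A\|$. The operator $\hat A$ averages independent rank-one operators with mean $A$ and squared Hilbert–Schmidt norm at most $1+y_i^2$. Hence $\mathbb E\Delta^2\le(1+R)/n$.

Write $|q|^2=\sum_{l=0}^L\|q_l\|^2$, so that $\sum_l\|w_l(q)\|^2\le5|q|^2$. Since $0\preceq\hat T\preceq1$, we have $\frac12\|\hat Aw\|\le\|\hat Ew\|\le\|\hat Aw\|$.

By Hypothesis 3.2 and (3), there are bridges $q_l^*$ for $P_l$ with $q_0^*=1$ and $B:=|q^*|\lesssim L^{\beta+1/2}$. By (6), $Aw_l(q^*)=0$. Comparing $\hat q$ with $q^*$ in (2) gives
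$$\frac14\sum_l\|\hat Aw_l(\hat q)\|^2+\frac{|\hat q|^2}n\le\Big(5\Delta^2+\frac1n\Big)B^2=\frac{\Theta^2B^2}{n}.$$
Thus $|\hat q|\le\Theta B$, and
$$\Big(\sum_l\|Aw_l(\hat q)\|^2\Big)^{1/2}\le\frac{2\Theta B}{\sqrt n}+\sqrt5\,\Delta\,\Theta B\le\frac{3\Theta^2B}{\sqrt n}.$$
Cauchy–Schwarz over $l$ completes the proof. ∎

### A.4 Latent moments: Theorem

*Proof of Theorem 1.* For $W\in\{1,X\}$, let $\Delta_W=\|\frac1n\sum_iW_i\phi(z_i)-\mathbb E[W\phi(Z)]\|$. Then $\mathbb E\Delta_W^2\le R/n$. Set
$$\Lambda=R\sum_{l=1}^L\|Aw_l(\hat q)\|+(\Delta_1+\Delta_X)\sum_{l=0}^L\|\hat q_l\|.$$
Proposition 2 and Cauchy–Schwarz give $\mathbb E\Lambda\lesssim L^{\beta+1}/\sqrt n$.

Replace the sample averages in $\hat m_X(Q)-\hat m_1(\tilde Q)$ by expectations, keeping $\hat q$ fixed. By (3), this changes the value by at most $\Lambda(\|Q\|_*+\|\tilde Q\|_*)$. By conditional independence and (4), the resulting quantity is
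$$\mathbb E[(\gamma Q-\tilde Q)(V)]+\sum_{l=1}^L\mathbb E[F_l(V)e_l(V)],\qquad F_l=\gamma D_lQ-D_l\tilde Q.$$
Take a bridge $h_l\in\mathcal H_X$ for $F_l$ from Hypothesis 3.1. By (6),
$$|\mathbb E[F_l(V)e_l(V)]|=|\langle h_l,Aw_l(\hat q)\rangle|\le R\|F_l\|_\alpha\|Aw_l(\hat q)\|.$$
Summing over $l$ proves the first claim. For the second, set the first polynomial to zero and note that (3) gives $\|D_lQ\|_\alpha\lesssim L^{\alpha+1}\|Q\|_*$. ∎

### A.5 Regression function and density: Lemmas

Fix $|v_0|\le2\tau$ and $J\ge1/\tau$. Write $t(v)=1+J|v-v_0|$. All bounds below are uniform in $v_0$.

**Proposition 3.** *For $v\in[-2,2]$ and $k\le r$,*
$$|Q_i^{(k)}(v)|\lesssim J^{k+1}t(v)^{i-2r-2}. \tag{7}$$
*In particular $\|Q_i\|_*\lesssim1$. Under Hypothesis 4, the matrices $M^0$ and $M=(\mathbb EQ_{i+k}(V))_{i,k<r}$ have smallest eigenvalues bounded below by a positive constant.*

*Proof.* Write $S(y)=\operatorname{sinc}(J\arcsin y)\cdot(\arcsin y)/y$. Every derivative of $\operatorname{sinc}x=\sin(x)/x$ is $O(1/(1+|x|))$. Hence $|S^{(k)}(y)|\lesssim J^k/(1+J|y|)$ for $|y|\le3/4$. The Leibniz rule gives (7).

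The weight $S^{2r+2}$ is nonnegative, and $S((v-v_0)/4)\ge1/2$ for $|v-v_0|\le1/J$. Therefore
$$a^\top Ma\ge R^{-1}2^{-2r-2}\int_{-1}^1\Big(\sum_ia_iw^i\Big)^2dw\gtrsim|a|^2.$$
The same argument applies to $M^0$. ∎

The next proposition is the reason that $\alpha$ does not appear in the rate for $g$. The function $D_lQ_i$ is rough only near $v_0$, and there it is multiplied by a Taylor remainder.

**Proposition 4.** *Assume $\|\gamma\|_r\le R$ with $r\ge\alpha+2$. Let $\Gamma$ be the Taylor polynomial of $\gamma$ at $v_0$ of degree $r-1$. Then, for all $i\le r-1$ and $l\ge1$,*
$$\|\gamma D_lQ_i-D_l(\Gamma Q_i)\|_\alpha\lesssim1.$$

*Proof.* Write $Q=Q_i$. We have $(\Gamma Q)[v,v']=\Gamma(v)Q[v,v']+\Gamma[v,v']Q(v')$. By (5),
$$\gamma D_lQ-D_l(\Gamma Q)=(\gamma-\Gamma)D_lQ-\int\Gamma[\cdot,v']Q(v')P_{l-1}(v')\,d\nu(v').$$
The polynomial $\Gamma$ has bounded coefficients, so the last term has $\|\cdot\|_\alpha$ norm $\lesssim\|Q\|_*\lesssim1$.

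Fix $v\in\mathcal V$ and put $t=t(v)$. We claim that, for $k\le\alpha$,
$$|(D_lQ)^{(k)}(v)|\le\int_{-2}^2|\partial_v^kQ[v,v']|\,dv'\lesssim\Big(\frac Jt\Big)^{k+1}\Big(1+\frac{\log J}t\Big). \tag{8}$$
The first inequality follows from (5). For the second, note that (7) holds with decay $t^{-r-3}$, and split the integral at $|v'-v|=t/(2J)$.

In the near region, use
$$\partial_v^kQ[v,v']=\int_0^1\lambda^kQ^{(k+1)}(v'+\lambda(v-v'))\,d\lambda.$$
The function $t(\cdot)$ is at least $t/2$ on this segment. The near region therefore contributes $\lesssim(t/J)J^{k+2}t^{-r-3}\le(J/t)^{k+1}$.

In the far region, the Leibniz rule gives
$$|\partial_v^kQ[v,v']|\lesssim\frac{|Q(v')|}{|v-v'|^{k+1}}+\sum_{j=0}^k\frac{|Q^{(j)}(v)|}{|v-v'|^{k-j+1}}.$$
The first term integrates to $\lesssim(J/t)^{k+1}\|Q\|_*$. Each term with $j<k$ integrates to $\lesssim J^{k+1}t^{-r-3}$. The term $j=k$ integrates to $\lesssim J^{k+1}t^{-r-3}\log J$. This proves (8).

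Finally, $|(\gamma-\Gamma)^{(j)}(v)|\lesssim(t/J)^{r-j}$. For $m\le\alpha$, the Leibniz rule and (8) give
$$\big|\{(\gamma-\Gamma)D_lQ\}^{(m)}(v)\big|\lesssim\Big(\frac tJ\Big)^{r-m-1}\Big(1+\frac{\log J}t\Big).$$
This is bounded, because $r-m-1\ge1$ and $t/J\le3$. ∎

### A.6 Regression function and density: Theorem

*Proof of Theorem 2.* **Part 1.** Let $\theta_k=\gamma^{(k)}(v_0)/(k!J^k)$. Then $\sum_k\theta_kQ_{i+k}=\Gamma Q_i$, which has degree at most $L$. Whenever $\hat M$ is invertible,
$$\{\hat M(\hat\theta-\theta)\}_i=\hat m_X(Q_i)-\hat m_1(\Gamma Q_i).$$
By (7) and $p\le R$, we have $|\mathbb E[(\gamma-\Gamma)(V)Q_i(V)]|\lesssim J^{-r}$. Theorem 1 and Propositions 3 and 4 now give
$$|\hat M(\hat\theta-\theta)|\lesssim J^{-r}+\Lambda,\qquad \|\hat M-M\|\lesssim J^{\alpha+1}\Lambda,$$
simultaneously for all $v_0$.

For $J=J_1$ we have $\mathbb E\Lambda\lesssim J_1^{-r}$. Hence $J_1^{\alpha+1}\Lambda=O_p(1/J_1)$. With probability tending to one, $\hat M^{-1}$ exists and is bounded for all $v_0$, and $\hat\gamma$ is then continuous. It follows that
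$$\sup_{|v|\le2\tau}|\hat\gamma-\gamma|=O_p(J_1^{-r}),\qquad \sup_{|v|\le2\tau}|\hat\gamma_1-\gamma'|=O_p(J_1^{1-r}). \tag{9}$$
For $u\in I_g$, the point $g(u)$ is a competitor in the definition of $\hat g(u)$. So $|\gamma(\hat g(u))-u|\le2\sup|\hat\gamma-\gamma|$. Since $\gamma'\ge1/R$, part 1 follows.

**Part 2.** Extend $p$ by zero to $[-1,1]$. Its Taylor polynomial of degree $s-1$ at $v_0$ has error $\lesssim|v-v_0|^s$ on all of $[-1,1]$, because points outside $\mathcal V$ are at distance at least $\tau$ from $v_0$.

Let $\vartheta_k=p^{(k)}(v_0)/(k!J^k)$ for $k<s$, and let $\vartheta_k=0$ otherwise. By (7), $|\mathbb EQ_i(V)-(M^0\vartheta)_i|\lesssim J^{-s}$ for $i\le r-1$. Theorem 1 and Proposition 3 give
$$\sup_{|v|\le2\tau}|\hat p-p|\lesssim J_2^{-s}+J_2^{\alpha+1}\Lambda=O_p\Big(J_2^{-s}+\frac{J_2^{\alpha+\beta+2}}{\sqrt n}\Big)=O_p(J_2^{-s}).$$
Since $r-1\ge s$, we have $\frac{r-1}{r+\beta+1}\ge\frac{s}{s+\alpha+\beta+2}$. The errors in (9) and in part 1 are therefore also $O_p(J_2^{-s})$. The functions $p$ and $\gamma'$ are Lipschitz, and $\gamma'\ge1/R$. The claim follows from $f_U=(p/\gamma')\circ g$. ∎

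### A.7 Lower bounds: Lemmas

Here $\mathcal H_X=\mathcal H_Z$ is the Sobolev space $H^1(-1,1)$, with an equivalent norm. The parameter $J\ge1/\tau$ is real. Constants in this section and the next depend on neither $J$ nor $R$. Conditional densities are taken with respect to the uniform distribution on $[-1,1]$.

#### A.7.1 Baseline model

Let $m=\max(\alpha,\beta)$. Choose an even function $\chi_1\in C_c^\infty(-1,1)$ with unit $L^2$ norm, with $\chi_1(0)\ne0$, and orthogonal to all polynomials of degree at most $m$. For example, differentiate $2m$ times an even bump that equals $w^{2m}$ near zero, and normalize. Let $\chi_2$ be the normalization of $w\chi_1(w)$. Then $\chi_1$ and $\chi_2$ are orthonormal, and both are orthogonal to polynomials of degree below $m$.

Define
$$\ell_i(F)=\int F(w/J)\chi_i(w)\,dw,\qquad \Pi F(v)=\sum_{i=1}^2\ell_i(F)\chi_i(Jv).$$
Then $\ell_i(\Pi F)=\ell_i(F)$. For $\kappa\in\{\alpha,\beta\}$, Taylor's theorem gives $|\ell_i(F)|\lesssim J^{-\kappa}\|F\|_\kappa$.

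Let $\zeta_3,\zeta_4,\dots$ list the functions $\cos(j\pi v/2)$ and $\sin(j\pi v/2)$, $j\ge1$, by increasing frequency. For $\kappa\in\{\alpha,\beta\}$, put
$$b_\kappa(x|v)=1+c\Big\{xv+J^{-\kappa}\sum_{i=1}^2\chi_i(Jv)\cos(i\pi x)+\sum_{k\ge3}k^{-2}(\zeta_k-\Pi\zeta_k)(v)\cos(k\pi x)\Big\}.$$
Fix $c>0$ small enough that $\frac12\le b_\kappa\le\frac32$ for all $J$. Then $b_\kappa(\cdot|v)$ is a density with mean $cv/3$. The function $w\mapsto b_\kappa(x|w/J)$ is $\frac12$-Hölder on $[-1,1]$, uniformly in $x$ and $J$, because $\sum_k k^{-3/2}<\infty$. By construction,
$$\ell_i\big(b_\kappa(x|\cdot)\big)=cJ^{-\kappa}\cos(i\pi x),\qquad i=1,2. \tag{10}$$

**Proposition 5.** *Under $b_\kappa$, every $F\in H^3(-1,1)$ has an even bridge $h$ with*
$$\|h\|\lesssim N_\kappa(F):=\|F\|_{H^3}+J^\kappa\big(|\ell_1(F)|+|\ell_2(F)|\big).$$
*Moreover $N_\kappa(F)\lesssim\|F\|_\kappa$ for $F\in C^\kappa$.*

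*Proof.* Extend $F$ boundedly in $H^3$ to a function of period four. Then $F=F_0+\sum_{k\ge3}F_k\zeta_k$, with $F_0^2+\sum_kk^6F_k^2\lesssim\|F\|_{H^3}^2$. Take
$$h(x)=F_0+\frac2c\Big\{J^\kappa\sum_{i=1}^2\ell_i(F)\cos(i\pi x)+\sum_{k\ge3}k^2F_k\cos(k\pi x)\Big\}.$$
Its $H^1$ norm obeys the stated bound. Since $\Pi1=0$, its conditional mean is $F_0+\Pi F+\sum_kF_k(\zeta_k-\Pi\zeta_k)=F$. The last claim uses $\kappa\ge3$ and the Taylor bound on $\ell_i$. ∎

In the *baseline model*, $V$ is uniform on $[-1,1]$. Given $V=v$, the variables $X$ and $Z$ have densities $b_\alpha$ and $b_\beta$, and $Y\in\{-1,1\}$ has mean $v$. The three are conditionally independent, and $U=cV/3$. By Proposition 5, this model lies in both classes when $R$ is large. The observed variables have density
$$\rho_0(x,y,z)=\frac14\int_{-1}^1(1+yv)\,b_\alpha(x|v)\,b_\beta(z|v)\,dv\ \ge\ \frac18. \tag{11}$$

#### A.7.2 Rank-one perturbation

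Let $\mathsf HF(v)=\mathrm{p.v.}\int F(v')/(v'-v)\,dv'$. This transform commutes with positive dilations. It is bounded on every $H^k(\mathbb R)$, being a bounded Fourier multiplier.

We use the Plemelj–Privalov theorem [24]. If $F$ is Hölder continuous with compact support, then $\mathsf CF(z)=\int F(v)/(v-z)\,dv$ is bounded and extends continuously to the closed upper half plane. Its boundary value is $\mathsf HF+i\pi F$.

Put $f(v)=\chi_1(Jv)$. For small $\eta>0$, define
$$a=\frac{\eta f}{1+\eta\mathsf H(f^2)},\qquad \mathsf WF=F-a\,\mathsf H(fF),\qquad d=1+\pi^2a^2f^2.$$
As a function of $w=Jv$, $a$ is supported in $(-1,1)$ and is $O(\eta)$ in every $C^k$ norm. Outside the support of $f$, we have $\mathsf WF=F$ and $d=1$.

**Proposition 6.** *For all sufficiently small $\eta$, independently of $J$, and all Hölder continuous $F,G$ on $[-1,1]$,*
$$\int_{-1}^1\frac{\mathsf WF\,\mathsf WG}{d}=\int_{-1}^1FG,\qquad \int_{-1}^1v\,\frac{\mathsf WF\,\mathsf WG}{d}=\int_{-1}^1vFG+\eta\int fF\int fG.$$

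*Proof.* The supremum of $|\mathsf C(f^2)|$ does not depend on $J$. So for small $\eta$, the function
$$\Phi=-\frac{\eta\,\mathsf C(fF)\,\mathsf C(fG)}{1+\eta\,\mathsf C(f^2)}$$
is analytic off the support of $f$ and continuous up to the real line from each side.

Write $H_F=\mathsf H(fF)$ and $H_G=\mathsf H(fG)$. From above, the denominator has boundary value $\{1+\eta\mathsf H(f^2)\}(1+i\pi af)$. Therefore
$$\omega:=\frac1\pi\operatorname{Im}\Phi=\frac{-a(FH_G+GH_F)+a^2H_FH_G-\pi^2a^2f^2FG}{d}=\frac{\mathsf WF\,\mathsf WG}{d}-FG.$$
Since $\Phi(\bar z)=\overline{\Phi(z)}$ and $\Phi(\infty)=0$, Cauchy's formula gives $\Phi=\mathsf C\omega$.

At infinity, $\Phi(z)=-\eta z^{-2}\int fF\int fG+O(z^{-3})$, while $\mathsf C\omega(z)=-z^{-1}\int\omega-z^{-2}\int v\omega+O(z^{-3})$. Comparing coefficients proves both identities. ∎

The *perturbed model* keeps the law of $Y$ given $V$. It replaces the density of $V$ and the two conditional densities by
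$$\tilde p=\frac{(\mathsf W1)^2}{2d},\qquad \tilde b_\kappa(x|v)=\frac{\mathsf W[b_\kappa(x|\cdot)](v)}{\mathsf W1(v)}.$$

**Proposition 7.** *Let $\eta=\varepsilon J^{-s}$, with $\varepsilon$ a small constant. For $R$ large:*

1. *The perturbed model lies in $\mathcal P(\alpha,\beta,r,s)$, again with $U=cV/3$.*
2. *There is $w_0\in(-1,1)$ with $|\tilde p(w_0/J)-\frac12|\gtrsim\eta$.*
3. *The observed density is $\rho_0+\frac14c^2\eta J^{-\alpha-\beta-2}\,y\cos(\pi x)\cos(\pi z)$.*

*Proof.* **Densities.** The uniform Hölder bound gives $|\mathsf Wb_\kappa-b_\kappa|\lesssim\eta$ and $|\mathsf W1-1|\lesssim\eta$, so $\tilde b_\kappa>0$. The same bound lets us exchange $\mathsf W$ with integration over $x$. Hence, if $h$ has conditional mean $F$ under $b_\kappa$, it has conditional mean $\mathsf WF/\mathsf W1$ under $\tilde b_\kappa$. Taking $h=1$ shows that $\tilde b_\kappa$ is a density. Proposition 6 with $F=G=1$ shows that $\tilde p$ is a density.

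**Means.** For Hölder continuous $F$,
$$F\,\mathsf W1-\mathsf WF=a\{\mathsf H(fF)-F\,\mathsf Hf\}=a\int f(v')F[\cdot,v']\,dv'. \tag{12}$$
This vanishes when $F$ is a polynomial of degree at most $m$, by the moment conditions on $\chi_1$. In particular, $\mathbb E[X|V]=cV/3$ in the perturbed model.

**Bridges.** Let $F\in C^\kappa[-1,1]$. We seek $e$ with $\mathsf W(F+e)=F\,\mathsf W1$. Equivalently, $\mathsf We$ must equal (12).

In (12) we may subtract from $F$ its Taylor polynomial at zero of degree $\kappa-1$. In the variable $w=Jv$, the remainder has $C^3[-1,1]$ norm $\lesssim J^{-\kappa}\|F\|_\kappa$. In that variable, (12) therefore has $H^3(\mathbb R)$ norm $\lesssim J^{-\kappa}\|F\|_\kappa$, and $\mathsf W$ is within $O(\eta)$ of the identity on $H^3(\mathbb R)$.

A Neumann series gives a solution $e$, supported in the support of $f$, with $\|e(\cdot/J)\|_{H^3(\mathbb R)}\lesssim J^{-\kappa}\|F\|_\kappa$. Thus $|\ell_i(e)|\lesssim J^{-\kappa}\|F\|_\kappa$ and $\|e\|_{H^3}\lesssim J^{3-\kappa}\|F\|_\kappa$. It follows that $N_\kappa(F+e)\lesssim\|F\|_\kappa$. The bridge that Proposition 5 provides for $F+e$ under $b_\kappa$ is a bridge for $F$ under $\tilde b_\kappa$. This verifies Hypothesis 3.

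**Latent density.** We have $\tilde p=\frac12$ outside the support of $f$. In the variable $w$,
$$\tilde p(w/J)=\tfrac12-\eta\,\chi_1(w)\,\mathsf H\chi_1(w)+O(\eta^2)$$
in $C^s$ norm. Hence $\|\tilde p-\frac12\|_s\lesssim\eta J^s=\varepsilon$, which completes part 1.

For part 2, it suffices that $\chi_1\mathsf H\chi_1$ is not identically zero. If it were, the harmonic function $\operatorname{Im}\{(\mathsf C\chi_1)^2\}$ would vanish on the real line and at infinity. It would then vanish on the upper half plane. This would force $\mathsf C\chi_1=0$, and so $\chi_1=0$.

**Observed density.** The factors $\mathsf W1$ cancel, so the observed density is
$$\frac14\int_{-1}^1(1+yv)\,\frac{\mathsf W[b_\alpha(x|\cdot)]\,\mathsf W[b_\beta(z|\cdot)]}{d}\,dv.$$
Apply Proposition 6. Since $\int fF=\ell_1(F)/J$, part 3 follows from (10). ∎

### A.8 Lower bounds: Theorem

*Proof of Theorem 3.* We use Le Cam's two-point method [25]. Suppose an observed density $\rho_1$ satisfies $\chi^2(\rho_1,\rho_0)\le1/(2n)$. By Pinsker's inequality, the two laws of the sample are within $1/2$ in total variation. If a real parameter differs by $\delta$ between the two models, every estimator then errs by at least $\delta/2$ with probability at least $1/4$ in one of them. By (11), $\chi^2(\rho_1,\rho_0)\lesssim\|\rho_1-\rho_0\|_\infty^2$.

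**Regression function.** Let $J=n^{1/(2(r+\beta+1))}$ and $\delta(v)=\varepsilon J^{-r}\chi_1(Jv)$. Modify the baseline model by giving $X$ the conditional density $b_\alpha(x|v)+cx\delta(v)$. Set $U=\tilde\gamma(V)$, where $\tilde\gamma(v)=c\{v+\delta(v)\}/3$.

The law of $(V,Y,Z)$ is unchanged. The bridges of Proposition 5 are even, so their conditional means are unchanged too. For small $\varepsilon$, the new density is positive, $\|\delta\|_r\le1$, and $|\delta'|\le1/2$. The modified model therefore lies in $\mathcal P(\alpha,\beta,r)$.

The function $v\chi_1(Jv)$ is a constant multiple of $J^{-1}\chi_2(Jv)$. By (10),
$$|\rho_1-\rho_0|=\frac{c|x|}4\Big|\int(1+yv)\,\delta(v)\,b_\beta(z|v)\,dv\Big|\lesssim\varepsilon J^{-r-\beta-1}=\frac\varepsilon{\sqrt n}.$$
In the baseline model, $g(0)=0$. In the modified model, $g(0)$ solves $v+\delta(v)=0$, so $\frac23|\delta(0)|\le|g(0)|\le2|\delta(0)|$. For large $n$, zero belongs to $I_g$ in both models. Since $|\delta(0)|\asymp\varepsilon J^{-r}$, taking $\varepsilon$ small proves the first bound.

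**Density.** Let $J=n^{1/(2(s+\alpha+\beta+2))}$, and compare the baseline model with the perturbed model. They have the same $g$. By Proposition 7, their observed densities differ by $\lesssim\varepsilon J^{-s-\alpha-\beta-2}=\varepsilon/\sqrt n$. Their densities $f_U$ differ by $\gtrsim\varepsilon J^{-s}$ at the point $cw_0/(3J)\in I_g$. Taking $\varepsilon$ small proves the second bound. ∎
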